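# HARMFUL AND HELPFUL BLIND SPOTS IN PERFORMATIVE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deployed policy can change its environment through effects that stay invisible until some threshold is crossed. We ask what can be learned when the triggers, shapes and thresholds of these effects are all unknown. We study tabular MDPs with a uniform initial state. Each mean reward, and each transition probability except one per state–action pair, is an unknown monotone function of its own unknown linear trigger. Triggers are features of the policy's occupancy under a known base kernel. The learner has a full-support reference policy at which the responses are Lipschitz; elsewhere they may jump.

Given an optimization oracle, we obtain regret $\tilde O(T^{2/3})$, polynomial in the size of the MDP, against the best value that does not rely on a helpful response. This is the performative optimum whenever the responses to an optimal policy hurt it. For globally Lipschitz responses, the guarantee also counts every helpful effect that is visible near the reference. The exponent $2/3$ is optimal. Exponentially many deployments can be necessary if an invisible effect helps, if an entry depends on two triggers, or if the learner deploys only plausibly optimal policies.

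## 1 INTRODUCTION

In performative reinforcement learning (Mandal et al., 2023), the environment depends on the deployed policy. Anonymous (2026) characterize what the data of a converging learner reveal about this dependence, and give exploration methods with regret of order $\sqrt T$, up to logarithms, against the best deterministic plan. Their regret bounds assume a known *response design*: the features that trigger each effect, the shape of the effect and its functional form. Only the strengths are estimated. They leave the estimation of the design as an open problem.

Two of their observations suggest what is at stake. Their battery study contains a gate: below the onset of lithium plating, the measurements carry no information about where that onset lies. And on one of their constructed classes, certainty equivalence recovers in every run when the unseen effect hurts, but in 13% of runs when it helps.

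We show that, once the design is unknown, this asymmetry separates polynomial from exponential sample complexity. A learner that assumes away an unseen harm will eventually run into it. Running into it is not enough, because a saturated gate says almost nothing about its trigger. The learner must also walk back towards a reference policy and locate the onset. Our main result is that these walks identify all the harm that matters, and that their total cost does not increase the regret exponent of the one-dimensional problem.

**Contributions.**

- **Regret without a design.** For the monotone responses of Section 2, *optimism with retreat* has regret $\tilde O(T^{2/3})$ against every stationary policy, where the comparator is not credited with helpful responses (Theorem 1). There may be $|S|^2|A|$ different unknown triggers. The bound is polynomial in $|S|$ and $|A|$, allows discontinuous gates, and needs no lower bound on transition probabilities.
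- **Visible or harmful is enough.** With Lipschitz responses, the same rate holds against the true performative optimum if each response to an optimal policy either hurts it or is visible near the reference (Theorem 2).
- **What cannot be improved.** The exponent is optimal, and neither invisible help nor a second trigger per entry can be allowed in general. Optimism and posterior sampling can need exponentially many deployments on instances covered by Theorem 1, even though rewards are observed (Theorem 3).

The results are statistical: the algorithm optimizes jointly over models and policies, and we make no claim about its running time.

## 2 SETTING

**Policies.** Let $S,A$ be finite with $|A|\ge2$, let $\gamma\in(0,1)$, and let the initial distribution be uniform. Fix a known kernel $P_0$. We identify a stationary policy $\pi$ with its normalized discounted state–action occupancy $x$ under $P_0$. These vectors form a convex polytope $X\subset\mathbb R^n$, $n=|S||A|$, and
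$$\pi(a\mid s)=\frac{x(s,a)}{x(s)},\qquad x(s):=\sum_a x(s,a)\ge\frac{1-\gamma}{|S|}.$$
The learner is given a *reference* $x_0\in X$ whose coordinates are all at least $\mu>0$. The uniform policy qualifies with $\mu=(1-\gamma)/n$.

**Performative MDP.** Each pair $(s,a)$ has a known default successor $s^\circ(s,a)$. Its *entries* are its mean reward and the probabilities of its other $|S|-1$ successors. There are $K=|S|^2|A|$ entries in all. For an entry $c$, we write $x[c]$ for the coordinate of $x$ at its pair. A vector $m\in[0,1]^K$ is *valid* if each pair's transition entries sum to at most one; the default successor receives the remainder. Let $\mathrm{val}(x;m)$ be the discounted value of policy $x$ in the MDP $m$.

Deploying $x$ induces the valid vector $f(x)$ with entries
$$f_c(x)=h_c\big(\langle\phi_c,x-x_0\rangle\big),\qquad \|\phi_c\|_2\le1 . \tag{1}$$
Each *link* $h_c:\mathbb R\to[0,1]$ is nondecreasing and satisfies
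$$|h_c(z)-h_c(0)|\le\Lambda|z| \tag{2}$$
for a known $\Lambda\ge1$. All the vectors $\phi_c$ and links $h_c$ are unknown. Decreasing responses are obtained by changing the sign of $\phi_c$. Condition (2) constrains the link only relative to the reference, so it permits a jump at trigger distance $1/\Lambda$. Let $\mathcal F$ be this class of responses, and let $J(x)=\mathrm{val}(x;f(x))$.

**Relation to the known-design model.** As in Anonymous (2026), triggers are linear in the occupancy under $P_0$. The class $\mathcal F$ contains:

- their reward response, with any design and any number of parameters, when rewards stay in $[0,1]$;
- kernels that are affine in $x$, and exponential tilts over two successors;
- gated mixtures $(1-h)P+hQ$, with the kernels, the monotone gate $h$ and its trigger all unknown.

It does not contain every tilt over three or more successors. If $P_0$ is uniform, the triggers are arbitrary linear features of the policy itself.

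**Observation model.** Deployment $t=1,\dots,T$ returns one on-policy trajectory of $H\ge1$ steps, with $\mathcal N(0,1)$ reward noise. Our algorithm uses only the first step. The horizon $T$ is known.

**Benchmark.** For a set $\mathcal V$ of entries, let $I_c^f(x)$ be the point $\{f_c(x)\}$ if $c\in\mathcal V$. Otherwise let it be the closed interval with endpoints $f_c(x_0)$ and $f_c(x)$. The *unaided value* is
$$J_f^{\mathcal V}(x)=\min\{\mathrm{val}(x;m):\ m\text{ valid},\ m_c\in I_c^f(x)\text{ for all }c\}.$$
It is what $x$ would still earn if any part of the response outside $\mathcal V$ could be withdrawn. Define
$$\mathrm{Reg}_T(\mathcal V)=T\sup_{x\in X}J_f^{\mathcal V}(x)-\mathbb E\sum_{t\le T}J(x_t).$$
Ordinary regret $\mathrm{Reg}_T$ has $J$ in place of $J^{\mathcal V}_f$.

Let $V^x$ be the state-value function of $x$ in the MDP it induces. A reward entry *hurts* at $x$ if $f_c(x)\le f_c(x_0)$. A transition entry $c=(s,a,s')$ hurts at $x$ if
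$$\big(f_c(x)-f_c(x_0)\big)\big(V^x(s')-V^x(s^\circ(s,a))\big)\le0 .$$
In particular, an entry that does not respond counts as hurting.

**Proposition 1** (When the benchmark is the optimum)**.** *If every entry $c\notin\mathcal V$ with $x[c]>0$ hurts at $x$, then $J_f^{\mathcal V}(x)=J(x)$. If this holds at one policy maximizing $J$, then $\mathrm{Reg}_T(\mathcal V)=\mathrm{Reg}_T$.*

## 3 WHAT CAN BE LEARNED WITHOUT A DESIGN

Throughout, $\tilde O$ hides powers of $\log(|S||A|\Lambda T)$.

**Theorem 1** (Harmful responses need no design)**.** *For every $f\in\mathcal F$, Algorithm 1 with $\mathcal V=\emptyset$ and a suitable $\delta$ satisfies*
$$\mathrm{Reg}_T(\emptyset)\le\tilde O\!\left(\frac{|S|^{16/3}|A|^{8/3}}{\mu^{1/3}(1-\gamma)^3}\;T^{2/3}\right).$$
*If the entries at the pairs visited by some optimal policy all hurt at that policy, the same bound holds for $\mathrm{Reg}_T$.*

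The constant $\Lambda$ enters only through logarithms. No sign condition is placed on the response to any policy other than the comparator.

**Optimism with retreat.** Fix a power of two $\delta\le1/2$ and set
$$\eta=\frac{\delta}{2\Lambda},\quad \ell=\log\frac{4\Lambda}{\delta},\quad \xi=\frac{\eta}{48n},\quad M=4\lceil144n\ell\rceil,\quad m_1=\Big\lceil\frac{64|S|M^2\log(4KT^2)}{\mu}\Big\rceil .$$
To *evaluate* a policy $y$ at accuracy $\sigma$ is to deploy it for $m_1/\sigma^2$ rounds. The estimate $\hat f_c(y)$ averages the observations of entry $c$ over the rounds whose first step was at its pair. A *record* is a constraint $|f'_c(y)-\hat f_c(y)|\le\text{tolerance}$. A model $f'\in\mathcal F$ is *consistent* if it satisfies all records.

**Algorithm 1** (stopped after $T$ deployments)**.** Evaluate $x_0$ at accuracy $\delta$ and record every entry with tolerance $\delta/2$. Then repeat the following episode.

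1. **Plan.** Choose a consistent $\tilde f$ and a policy $\tilde x$ maximizing $J^{\mathcal V}_{\tilde f}(\tilde x)$ to within $\delta$. (If no model is consistent, deploy $x_0$ until the end.) Write $I_c=I_c^{\tilde f}(\tilde x)$ and
$$y(r)=x_0+e^{-r}(\tilde x-x_0).$$
We call $r$ the *depth*.
2. **Test.** For $\sigma=\frac12,\frac14,\dots,\delta$, evaluate $y(\eta)$ at accuracy $\sigma$. Let $\Delta_c$ be the smallest power of two that is at least $\sigma/\tilde x[c]$, with $\Delta_c=\infty$ if $\tilde x[c]=0$. In this step and the next, every evaluation records each entry having $\Delta_c<1$, with tolerance $\Delta_c/(2M)$. Such an entry is a *surprise* if $\mathrm{dist}(\hat f_c(y(\eta)),I_c)\ge6\Delta_c$. At the first $\sigma$ with a surprise, pick one surprising entry $c$ and go to step 3. If no surprise occurs, deploy $y(\eta)$ until the end.
3. **Retreat.** If $c\in\mathcal V$, end the episode. Otherwise suppose the estimate lies above $I_c$; if it lies below, use $1-f_c$ in place of $f_c$. Put $\Delta=\Delta_c$, and let $u$ be the multiple of $\Delta$ with $\hat f_c(y(\eta))\in[u+2\Delta,u+3\Delta)$. Put $u_i=u+i\Delta/M$ for $0\le i\le M$. Keeping the current accuracy $\sigma$:
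   - Evaluate $y(2\eta),y(4\eta),\dots$ until the estimate of entry $c$ falls below $u$, at depth $\bar r$.
   - For each $i=1,\dots,M-1$, bisect $[\eta,\bar r]$ to find $r_i<r_i'\le r_i+\xi$ such that the estimate is at least $u_i$ at $y(r_i)$ and below $u_i$ at $y(r_i')$.

**Why the exponent is $2/3$.** Each level of an entry is crossed at a hyperplane. A volume argument shows that one level causes only $\tilde O(n)$ surprises (Lemma 4). There are about $1/\delta$ levels, and an evaluation takes up to about $1/\delta^2$ rounds. Charging constant regret for each of those rounds would therefore give $T^{3/4}$.

Two facts improve this. Retreating to depth $r$ adds only $O(r)$ to the regret bound per round, even across a discontinuity, because the unaided value already allows responses to be withdrawn (Lemma 2). And the depth needed at a level is bounded by the logarithmic distance between nearby thresholds, so the depths telescope over the levels (Lemma 3). Exploration then costs about $\delta^{-2}$ in total, against $\delta T$ for exploitation.

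**Helpful responses.** Let $w$ be uniform on the unit sphere of the linear space parallel to $X$. The *visibility* of entry $c$ is
$$\nu_c=\big\|\mathbb E\,[f_c(x_0+\mu w/2)\,w]\big\|_2 .$$
It vanishes for an entry that is constant on this sphere, such as a gate that is still closed there. Let $\mathcal V_\nu=\{c:\nu_c\ge\nu\}$.

**Theorem 2** (Visible or harmful is enough)**.** *Suppose $f\in\mathcal F$ and every link is $\Lambda$-Lipschitz. For any chosen $\nu\in(0,1]$, Algorithm 1 preceded by a phase of random perturbations of $x_0$ satisfies*
$$\mathrm{Reg}_T(\mathcal V_\nu)\le\mathrm{poly}\Big(|S|,|A|,\frac1\mu,\frac1{1-\gamma}\Big)\cdot\tilde O\big((\Lambda/\nu)^{2/3}\,T^{2/3}\big).$$
*The learner need not know $\mathcal V_\nu$. If each entry at the pairs visited by some optimal policy either hurts at that policy or has visibility at least $\nu$, the same bound holds for $\mathrm{Reg}_T$.*

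## 4 WHAT CANNOT BE LEARNED, AND WHAT OPTIMISM MISSES

**Theorem 3** (Lower bounds)**.** *(a) With one state, two actions, a known trigger and 1-Lipschitz responses that hurt at every policy, every learner has worst-case regret $\Omega(H^{-1/3}T^{2/3})$.*

*For every even $|S|$, with two actions and the uniform reference, each case below has a finite family of responses, known to the learner, on which the worst-case regret is at least $T/16$ for all $T\le\frac12e^{|S|/16}$.*

*(b) The learner is arbitrary. The responses lie in $\mathcal F$ and have $4\sqrt{|S|}$-Lipschitz links, but they help and have visibility zero.*

*(c) The learner is arbitrary. The responses hurt at every policy, but each reward depends on two triggers.*

*(d) The learner deploys only the reference and policies that are optimal for some member of the family. The responses lie in $\mathcal F$, have $5\sqrt{|S|}$-Lipschitz links and hurt at every policy.*

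Part (d) covers certainty equivalence, optimism and posterior sampling run on the true family. Theorem 1 gives a polynomial bound on the same instances. Anonymous (2026) show that plausibly optimal policies suffice for a known tilt with observed rewards, with a constant that grows as the inverse of the smallest transition probability. With saturating gates, confining exploration to those policies can be exponentially costly.

### 4.1 Discussion and Future Work

Within the class (1)–(2), a learner needs no advance description of a harmful effect, however well it is hidden. Lipschitz helpful effects can be learned if they are visible, and cannot in general be learned in polynomially many deployments otherwise.

The polynomial factors in our bounds are large, and we have run no experiments. We do not treat triggers computed from the induced occupancy when transitions respond. Theorem 3(c) rules out general two-trigger entries, but leaves open entries that are sums of harmful gates.

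## REFERENCES

Anonymous (2026). Identifiability and exploration in performative reinforcement learning. Under review at ICLR 2027.

Basu, D., Das, U., Driss, B., and Mukherjee, U. (2025). Performative policy gradient: Optimality in performative reinforcement learning. arXiv:2512.20576.

Baum, E. B. (1991). Neural net algorithms that learn in polynomial time from examples and queries. *IEEE Transactions on Neural Networks*, 2(1).

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.

Chen, Z. and Huang, H. (2025). Achieve performatively optimal policy for performative reinforcement learning. arXiv:2510.04430.

Cohen, M. C., Lobel, I., and Paes Leme, R. (2020). Feature-based dynamic pricing. *Management Science*, 66(11).

Dong, K., Yang, J., and Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. In *NeurIPS*.

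Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research*, 30(2).

Jagadeesan, M., Zrnic, T., and Mendler-Dünner, C. (2022). Regret minimization with performative feedback. In *ICML*.

Kang, Y. et al. (2025). Single index bandits: Generalized linear contextual bandits with unknown reward functions. Preprint.

Kleinberg, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. In *NeurIPS*.

Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve. In *FOCS*.

Lattimore, T. (2021). Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444.

Mandal, D. (2026). Local and global stability in performative reinforcement learning. arXiv:2609.06467.

Mandal, D., Triantafyllou, S., and Radanovic, G. (2023). Performative reinforcement learning. In *ICML*.

Rajaraman, N., Han, Y., Jiao, J., and Ramchandran, K. (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*, 52(6).

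Russo, D. and Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Operations Research*, 66(1).

## A Related work

**Performative prediction and RL.** Mandal et al. (2023) seek stable policies under a sensitivity assumption, and Mandal (2026) studies the stability of mixtures without one. Methods that target the optimum rely on regularization and occupancy bounds (Chen and Huang, 2025) or on response gradients (Basu et al., 2025). For general Lipschitz responses in prediction, Jagadeesan et al. (2022) obtain a regret exponent that depends on a dimension of the decision space. Our exponent is dimension-free although the triggers are unknown and may span that whole space.

**Ridge bandits.** Existing guarantees use a known link (Rajaraman et al., 2024), convexity (Lattimore, 2021), or random covariates that reveal the index (Kang et al., 2025). Flat links cause exponential lower bounds (Dong et al., 2021), and Theorem 3(b) adapts that construction. That optimism can miss informative actions is known (Russo and Van Roy, 2018; Rajaraman et al., 2024). To our knowledge, a polynomial-dimension $T^{2/3}$ bound for unknown, possibly flat and discontinuous, harmful links is new even for a single response.

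**Borrowed tools.** Locating a hyperplane by bisection goes back at least to Baum (1991), and volume potentials are standard in contextual pricing (Cohen et al., 2020). The low cost of retreating parallels that of lowering a posted price (Kleinberg and Leighton, 2003). The unaided value is a rectangular robust value (Iyengar, 2005). The direction estimate in Theorem 2 follows Brillinger (1982), and Theorem 3(a) is the bump construction of Kleinberg (2004).

## B Proofs

Write $L=2|S|/(1-\gamma)^3$. Any two points of $X$ are within Euclidean distance 2. Put $\kappa=1$ if $\mathcal V=\emptyset$. When $\mathcal V\neq\emptyset$, the links of the entries in $\mathcal V$ will be $\Lambda$-Lipschitz, and we put $\kappa=1+2K\Lambda$.

### B.1 Proof of Proposition 1

Let $m$ be valid with $m_c\in I^f_c(x)$ for all $c$. The difference $m_c-f_c(x)$ is zero for $c\in\mathcal V$. Otherwise it is zero or has the sign opposite to $f_c(x)-f_c(x_0)$. At every pair that $x$ visits, replacing $f(x)$ by $m$ therefore does not decrease the reward or the expectation of $V^x$ at the successor.

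So the Bellman operator of $x$ in $m$ maps $V^x$ to a function at least $V^x$. Iterating it gives $\mathrm{val}(x;m)\ge J(x)$, with equality at $m=f(x)$. The second claim follows because $J^{\mathcal V}_f\le J$ everywhere. □

### B.2 Supporting lemmas

**Lemma 1** (Accuracy)**.** *With probability at least $1-1/T$, the true $f$ satisfies every record.*

*Proof.* Condition on the past at the start of an evaluation of $y(r)$, and fix a recorded entry $c$. We have $y(r)[c]\ge\min(\tilde x[c],\mu)\ge\mu\tilde x[c]$. So the first step is at the pair of $c$ with probability at least $\mu\tilde x[c]/|S|$.

Let $\varrho=1/(4KT^2)$. Since $\tilde x[c]/\sigma^2\ge\Delta_c^{-2}\ge1$, the expected number of visits is at least $64M^2\Delta_c^{-2}\log(1/\varrho)$. By Chernoff's bound, at least half that many occur except with probability $\varrho$. The observations are 1-sub-Gaussian, so their mean then errs by more than $\Delta_c/(4M)$ with probability at most $2\varrho$.

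The initial evaluation is the same calculation with $\tilde x[c]=1$ and $\Delta_c=\delta$. A union bound over $K$ entries and at most $T$ evaluations completes the proof. □

The spare factor of two in the tolerance allows estimates to be rounded to rationals, which removes any measurability issue in step 1. From now on we work on the event of Lemma 1.

**Lemma 2** (Retreating is cheap)**.** *During the test at accuracy $\sigma$ and any retreat that follows it, each deployed policy $y(r)$ satisfies*
$$\sup_xJ_f^{\mathcal V}(x)-J(y(r))\le L(\kappa r+29K\sigma).$$
*After the last test is passed, this holds with $r=\eta$ and $\sigma=\delta$.*

*Proof.* Let $m=f(y(r))$ and $D_c=\mathrm{dist}(m_c,I_c)$.

*Changing the policy.* At each state, $y(r)$ mixes the action distributions of $\tilde x$ and $x_0$. The weight on $x_0$ is $(1-e^{-r})x_0(s)/y(r)(s)\le r|S|/(1-\gamma)$. The performance difference identity gives
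$$\mathrm{val}(y(r);m)\ge\mathrm{val}(\tilde x;m)-Lr .$$

*Changing the environment.* Move each $m_c$ to the nearest point of $I_c$. If a pair's transition entries now sum to more than one, lower them within their intervals until the sum is one. This is possible because $\tilde f(\tilde x)$ is valid and lies in the intervals. Since $m$ is valid, the total lowering is at most the sum of the $D_c$ at that pair. The result is a valid $m'\in\prod_cI_c$ with $\sum|m_c-m'_c|\le2\sum D_c$ at each pair.

In any MDP, the occupancy of $(s,a)$ under the policy $\tilde x$ is at most its action probability, which is at most $|S|\tilde x(s,a)/(1-\gamma)$. The simulation identity therefore gives
$$\mathrm{val}(\tilde x;m)\ge\mathrm{val}(\tilde x;m')-L\sum_c\tilde x[c]D_c .$$
Since $f$ is consistent, step 1 gives
$$\mathrm{val}(\tilde x;m')\ge J^{\mathcal V}_{\tilde f}(\tilde x)\ge\sup_xJ^{\mathcal V}_f(x)-\delta .$$

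*The distances.* We claim that
$$\tilde x[c]\,\mathrm{dist}(f_c(y(\eta)),I_c)\le28\sigma\quad\text{for all }c .$$
This is trivial for $\sigma=1/2$. Otherwise the test at accuracy $2\sigma$ was passed. If $\Delta_c<1$ in that test, the distance is below $7\Delta_c\le28\sigma/\tilde x[c]$. If $\Delta_c\ge1$, then $\tilde x[c]<4\sigma$ and the distance is at most one.

For $c\notin\mathcal V$, monotonicity puts $f_c(y(r))$ between $f_c(x_0)$ and $f_c(y(\eta))$. By the initial record, $f_c(x_0)$ is within $\delta$ of $\tilde f_c(x_0)\in I_c$. Distance to an interval is convex, so $\tilde x[c]D_c\le28\sigma$. For $c\in\mathcal V$, the Lipschitz condition gives $\tilde x[c]D_c\le28\sigma+2\Lambda r$. Summing over $c$ and using $\delta\le\sigma$ proves the lemma. □

**Labels and thresholds.** The *label* of a retreat is $(c,\text{side},\Delta,u)$, where the side says whether the estimate was above or below $I_c$. Replacing $f_c$ by $1-f_c$ replaces $(\phi_c,h_c)$ by $(-\phi_c,\ z\mapsto1-h_c(-z))$, which preserves (1) and (2). So we consider only the upper side, and drop the subscript $c$.

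Note that $\delta\le\Delta\le1/2$. The definition of a surprise and the records give
$$u+\Delta\le f(y(\eta))<u+4\Delta,\qquad \tilde f(\tilde x),\ \tilde f(x_0)<u-3\Delta,\qquad f(x_0)<u-2\Delta. \tag{3}$$
In particular $0<u<1$. For $b\ge f(x_0)+\Delta$, define
$$\tau(b)=\inf\{z:h(z)\ge b\},\qquad \bar\tau(b)=\min(\tau(b),2).$$
By (2), $\tau(b)\ge\delta/\Lambda$. By monotonicity, $h(z)\ge b$ implies $z\ge\tau(b)$, and $h(z)<b$ implies $z\le\tau(b)$.

**Lemma 3** (Depths telescope)**.** *Every depth used in a retreat with label $(c,\mathrm{side},\Delta,u)$ is at most*
$$R(u)=2\eta+2\log\frac{\bar\tau(u+4\Delta)}{\bar\tau(u-\Delta)}\le2\ell .$$
*For a fixed entry, side and $\Delta$, the sum of $R(u)$ over the values of $u$ that occur is at most $11\ell$.*

*Proof.* Let $z=\langle\phi,\tilde x-x_0\rangle$. By (3), $e^{-\eta}z\le\bar\tau(u+4\Delta)$. Depth $2r$ is used in the doubling stage only if the estimate at depth $r$ was at least $u$. In that case the true value was at least $u-\Delta$, so $e^{-r}z\ge\bar\tau(u-\Delta)$. Dividing the two inequalities gives $2r\le R(u)$. Bisection uses no larger depth.

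The function $\log\bar\tau$ is nondecreasing, and its range has length at most $\log(2\Lambda/\delta)\le\ell-\eta$. This gives $R(u)\le2\ell$. There are at most $1/\Delta$ values of $u$, and the intervals $[u-\Delta,u+4\Delta)$ overlap at most fivefold. The sum is therefore at most $2\eta/\Delta+10\ell\le11\ell$. □

**Lemma 4** (A level surprises rarely)**.** *At most $N=n\log_2\big(8\Lambda/(\delta\xi)\big)$ retreats with a given label are completed.*

*Proof.* Put $\beta=1/(24n)$, so that $2\xi=\beta\eta$. For $0\le i\le M$ let
$$\tau_i=\tau(u_i),\qquad g_i=\eta+\log(\tau_M/\tau_i).$$
By (3), $\delta/\Lambda\le\tau_0\le\dots\le\tau_M\le2$. Hence $\ell\ge g_0\ge\dots\ge g_M=\eta$.

*A steep sublevel.* We claim that some $i\in\{2,6,\dots,M-2\}$ satisfies
$$\log(\tau_{i+2}/\tau_{i-2})\le\beta\bar g,\qquad\text{where }\bar g=\min(1,g_i). \tag{4}$$
If (4) fails at $i$, then $g_{i-2}-g_{i+2}>\beta\min(1,g_{i+2})$. So $g+\log g$ falls by more than $\beta/2$ between the indices $i-2$ and $i+2$. If (4) failed at all $M/4\ge144n\ell$ indices, the total fall would exceed $3\ell$. But the total fall is at most $\ell+\log\ell+\log(1/\eta)\le3\ell$.

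Fix an $i$ satisfying (4). It depends only on the true link and the label. Put $\psi=\phi/\tau_i$, so that $\|\psi\|\le\Lambda/\delta$.

*What a retreat records.* For the $k$-th completed retreat with this label, let
$$v_k=\tilde x-x_0,\qquad p_k=e^{-r_{i+1}}v_k,\qquad q_k=e^{-r'_{i-1}}v_k .$$
The tolerance is half the spacing of the $u_j$. So in every model consistent with these records, the entry exceeds $u_i$ at $x_0+p_k$ and is below $u_i$ at $x_0+q_k$. In particular,
$$\langle\psi,p_k\rangle\ge1\ge\langle\psi,q_k\rangle .$$
The true entry is also below $u_{i+2}$ at depth $r'_{i+1}$, and above $u_{i-2}$ at depth $r_{i-1}$. Hence
$$\langle\psi,p_k\rangle\le e^{\xi}\,\tau_{i+2}/\tau_i,\qquad\langle\psi,q_k\rangle\ge e^{-\xi}\,\tau_{i-2}/\tau_i. \tag{5}$$

Define the convex bodies
$$C_k=\big\{\psi'\in\mathbb R^n:\ \|\psi'\|\le2\Lambda/\delta,\ \ \langle\psi',p_j\rangle\ge e^{-\xi}\text{ and }\langle\psi',q_j\rangle\le e^{\xi}\text{ for all }j<k\big\}.$$
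Since $\|p_j\|,\|q_j\|\le2$, each contains the ball of radius $\xi/4$ around $\psi$.

*A surprise makes $C_k$ wide.* Let $(\tilde\phi,\tilde h)$ describe the entry in the optimistic model of the episode containing retreat $k$. Put $\tilde\tau=\inf\{z:\tilde h(z)\ge u_i\}$ and $\tilde\psi=\tilde\phi/\tilde\tau$, with $\tilde\psi=0$ if $\tilde\tau=\infty$.

By (2) and (3), $\tilde\tau\ge\delta/\Lambda$. The optimistic model satisfies all earlier records, so $\tilde\psi\in C_k$. Because $\tilde f(\tilde x)<u_i$, we have $\langle\tilde\psi,v_k\rangle\le1$.

On the other hand, $f(y(\eta))\ge u_M$ gives
$$\lambda:=\langle\psi,v_k\rangle\ge e^\eta\tau_M/\tau_i=e^{g_i}.$$
So the range of $\langle\cdot,v_k\rangle$ on $C_k$ has length at least $\lambda(1-e^{-g_i})\ge\lambda\bar g/2$.

*The retreat makes $C_{k+1}$ thin.* Let $\omega=2\xi+\log(\tau_{i+2}/\tau_{i-2})$. By (4) and $\eta\le\bar g$, we have $\omega\le2\beta\bar g$. The vectors $p_k$ and $q_k$ are positive multiples of $v_k$. So (5) shows that every $\psi'\in C_{k+1}$ satisfies
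$$\lambda e^{-\omega}\le\langle\psi',v_k\rangle\le\lambda e^{\omega}.$$
This interval has length at most $3\lambda\omega\le6\beta\lambda\bar g$. That is at most a fraction $12\beta=1/(2n)$ of the range on $C_k$.

*Volume.* Suppose a convex body in $\mathbb R^n$ has width $W$ in some direction, and its largest orthogonal cross-section has area $B$. Its volume is at least $BW/n$, because it contains two cones over that section with total height $W$. A slab of width $W/(2n)$ therefore holds at most half of the volume. Thus $\mathrm{vol}(C_{k+1})\le\mathrm{vol}(C_k)/2$. Comparing the radii $2\Lambda/\delta$ and $\xi/4$ proves the lemma. □

### B.3 Proof of Theorem 1

For each entry and side there are at most $\sum_\Delta1/\Delta\le2/\delta$ labels, so there are at most $4K/\delta$ labels in all. By Lemma 4, each has at most $N+1$ retreats, counting one that the horizon may interrupt. When $\mathcal V=\emptyset$, every episode but the last contains a retreat. There are therefore $O(KN/\delta)$ episodes.

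*Tests.* We have $\kappa\eta\le2K\delta$. By Lemma 2, the tests of one episode cost at most
$$\sum_\sigma \frac{m_1}{\sigma^2}\,31LK\sigma\le\frac{62LKm_1}{\delta}.$$
Over all episodes this is $O(LK^2Nm_1/\delta^2)$.

*Retreats.* By Lemma 3, a retreat makes at most $Q=M\lceil\log_2(2\ell/\xi)\rceil$ evaluations. By Lemma 2, each of them costs at most
$$Lm_1\Big(\frac{\kappa R(u)}{\delta^2}+\frac{29K}{\delta}\Big).$$
There are at most $2\ell$ values of $\Delta$. So Lemma 3 bounds the sum of $R(u)$ over all labels by $44K\ell^2$. The retreats cost $O\big(LKNQm_1(\kappa\ell^2+K)/\delta^2\big)$ in total.

*The rest.* The initial evaluation costs at most $Lm_1/\delta^2$. The final deployments of $y(\eta)$ cost at most $31LK\delta T$. The failure event of Lemma 1 contributes at most $L$. Altogether,
$$\mathrm{Reg}_T(\emptyset)\le O\Big(\frac{LKNQm_1(\kappa\ell^2+K)}{\delta^2}+LK\delta T\Big). \tag{6}$$

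Here $\kappa=1$, $N,Q=\tilde O(n)$ and $m_1=\tilde O(|S|n^2/\mu)$. Take $\delta$ to be the largest power of two not exceeding $\big(K|S|n^4/(\mu T)\big)^{1/3}$. If this quantity is at least one, the theorem already follows from the trivial bound $T/(1-\gamma)$. Otherwise, substituting $K|S|n^4=|S|^7|A|^5$ and $LK=2|S|^3|A|/(1-\gamma)^3$ in (6) gives the stated bound. The last claim is Proposition 1. □

### B.4 Proof of Theorem 2

*Directions.* Project $\phi_c$ onto the linear space parallel to $X$ and rescale the link, so that $\phi_c$ is a unit vector in that space. This does not increase the Lipschitz constant. If the projection is zero, use a constant link and any such unit vector. Reflection symmetry of the sphere and monotonicity of $h_c$ give
$$\mathbb E[f_c(x_0+\mu w/2)\,w]=\nu_c\phi_c .$$

Deploy $x_0+\mu w/2$ with independent $w$ for $m_0$ rounds. These points lie in $X$. Each pair is the first step with a known probability of at least $\mu/(2|S|)$. In each round, multiply $w$ by the observation of entry $c$ and divide by this probability; use zero if the pair was not the first step. The average $\hat a_c$ of these vectors is unbiased for $\nu_c\phi_c$. Each summand has coordinates of sub-Gaussian norm $O(|S|/\mu)$.

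Put $\zeta=\delta/(64\Lambda)$ and take $m_0=\tilde O\big(n|S|^2/(\mu\nu\zeta)^2\big)$ large enough that, with probability at least $1-1/T$,
$$\|\hat a_c-\nu_c\phi_c\|\le\zeta\nu\quad\text{for all }c .$$
Work on this event, and set $\mathcal V=\{c:\|\hat a_c\|\ge\nu/2\}$. Then $\mathcal V\supseteq\mathcal V_\nu$, so $J_f^{\mathcal V}\ge J_f^{\mathcal V_\nu}$. For $c\in\mathcal V$, the vector $\phi_c$ is within $4\zeta$ of $\hat a_c/\|\hat a_c\|$.

Run Algorithm 1 with this $\mathcal V$. For each $c\in\mathcal V$, also require a consistent model to have a $\Lambda$-Lipschitz link and a trigger vector within $4\zeta$ of $\hat a_c/\|\hat a_c\|$. The true model meets these requirements, so Lemmas 1–4 still apply. The bound (6), now with $\kappa=1+2K\Lambda$, accounts for everything except the preliminary phase and the episodes ended by a surprise in $\mathcal V$.

*Surprises in $\mathcal V$.* Consider two such episodes with the same entry and the same $\Delta$, and drop the subscript $c$. Let $y$ be the point tested in the earlier one and $y'$ the point tested in the later one. Let $(\tilde f,\tilde x)$ be the later optimistic choice, and put $D=|\langle\phi,y'-y\rangle|$. Then
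$$|\tilde f(\tilde x)-\tilde f(y')|\le2\Lambda\eta=\delta,\qquad|\tilde f(y')-\tilde f(y)|\le\Lambda(D+16\zeta),$$
$$|\tilde f(y)-f(y)|\le\Delta,\qquad|f(y)-f(y')|\le\Lambda D .$$
The third inequality uses the earlier record. The later surprise gives $|\tilde f(\tilde x)-f(y')|\ge5\Delta$. Adding the four bounds yields $5\Delta\le2\Lambda D+3\Delta$, so $D\ge\Delta/\Lambda$.

Triggers lie in $[-2,2]$, so there are at most $5\Lambda/\Delta$ such episodes for each entry and $\Delta$. That makes at most $10K\Lambda/\delta$ in all, and each costs at most $62LKm_1/\delta$.

The preliminary phase costs at most $Lm_0$. The total is at most a polynomial in $|S|$, $|A|$, $1/\mu$ and $1/(1-\gamma)$, times
$$\tilde O\Big(\frac{\Lambda^2}{\nu^2\delta^2}+\delta T\Big).$$
Choose $\delta$ of order $\big(\Lambda^2/(\nu^2T)\big)^{1/3}$, using the trivial bound when this is at least one. The last claim is Proposition 1. □

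### B.5 Proof of Theorem 3

**(a)** Let $p$ be the probability of action 1, with reference $p=1/2$. The two actions have rewards $1-h(p)$ and $1/2-h(p)$. Let $h_0(p)=(p-1/2)_+/2$ and $k=\lceil(HT)^{1/3}\rceil+1$.

Divide $[1/2,1]$ into $k$ equal intervals. Let $b_j$ be the tent on interval $j$ with slopes $\pm1/2$ and height $1/(8k)$, and put $h_j=h_0-b_j$. Each $h_j$ is nonnegative, nondecreasing, 1-Lipschitz and zero at the reference. So the responses hurt at every policy. Under $h_j$, the mean reward is $3/4+b_j(p)$ for $p\ge1/2$, and at most $3/4$ otherwise.

Under $h_0$, the interior of some interval $j$ receives at most $T/k$ deployments in expectation. The divergence between the laws of the data under $h_0$ and $h_j$ is then at most $HT/(128k^3)\le1/128$. By Pinsker's inequality, that interior receives at most $T/2+T/16$ deployments in expectation under $h_j$. The regret under $h_j$ is at least $7T/(128k)$.

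**(b)–(d)** Split the states into two blocks of size $d=|S|/2$. Let $P_0$ and all transitions be uniform. For $\theta\in\{\pm1\}^d$, define
$$U=\frac1d\sum_{s\in\text{block }1}\big(\pi(1\mid s)-\pi(2\mid s)\big),\qquad Z=\frac1d\sum_{s\in\text{block }2}\theta_s\big(\pi(1\mid s)-\pi(2\mid s)\big).$$
Both are linear in $x-x_0$, with orthogonal coefficient vectors of norm $2\sqrt{|S|}$. Let the base reward be 1 for action 1 in the first block, and $1/2$ at every other pair. Its mean under $\pi$ is $5/8+U/8$. The three families, indexed by $\theta$, are as follows.

- **(b)** Every reward is $(2Z-1)_+$. The optimal mean reward is 1, and the mean reward is 0 when $Z\le1/2$. On the sphere that defines visibility, $|Z|\le1/(2\sqrt{|S|})$, so the visibility is zero.
- **(c)** Every reward is the base reward minus $U_+\big(1-(2Z-1)_+\big)/8$. The optimal mean reward is $3/4$, and the mean reward is at most $5/8$ when $Z\le1/2$.
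- **(d)** Every reward is the base reward minus $\frac12\min\{1,(4U-2Z-2)_+\}$. The unique optimal policy has $U=Z=1$ and mean reward $3/4$. The reference has mean reward $5/8$. A policy that is optimal for another member has $U=1$. If its $Z$ is at most $1/2$, the gate is saturated and its mean reward is $1/4$.

In (c) and (d) the subtracted term is nonnegative and vanishes at the reference, so the responses hurt at every policy. The Lipschitz constants in (b) and (d) are $4\sqrt{|S|}$ and $2\sqrt{5|S|}\le5\sqrt{|S|}$.

In each case, a permitted deployment with $Z\le1/2$ has regret at least $1/8$. It also produces the same law of observations as the null environment obtained by setting $Z=0$ in the reward formula.

Draw $\theta$ uniformly and run the learner on the null environment. Its deployments are independent of $\theta$, so Hoeffding's inequality gives $\Pr(Z>1/2)\le e^{-d/8}$ in each round. If $T\le\frac12e^{d/8}$, then with probability at least $1/2$ no deployment has $Z>1/2$. Couple the runs on the null and true environments so that they coincide on that event. The expected regret, averaged over $\theta$, is then at least $T/16$. □
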